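# The number of Maximal Unschedulable Deadline Assignments in fixed-priority real-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many Maximal Unschedulable Deadline Assignments (MUDAs) a task system can have, and how many of them an optimizer must learn to prove a priority assignment optimal. We consider $n$ constrained-deadline tasks on one processor, with a weighted sum of worst-case response times (WCRTs) as the objective. For equal weights and preemptive scheduling, the largest possible number of MUDAs is exactly $n!+2^n-1$. It rises to $2^{\Theta(n^2)}$ if the weights may be 1 or 2. It also rises to $2^{\Theta(n^2)}$ with equal weights under the exact analysis of non-preemptive scheduling. In both cases there are design problems, constrained only by deadlines and disjoint two-task end-to-end paths, that require $2^{\Omega(n^2)}$ MUDAs for a proof of optimality. MUDA-guided optimization with an exact test can therefore need more MUDAs than there are priority orders. The same construction shows that minimizing the average WCRT under the exact non-preemptive analysis is NP-hard. Finally, we modify the framework so that it never needs more than $2^n$ iterations.

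**Keywords** Maximal Unschedulable Deadline Assignment · Average worst-case response time · Priority assignment · Lower bounds

## 1 Introduction

Many design problems for real-time systems ask for a priority assignment that minimizes a weighted sum of WCRTs, subject to deadlines on tasks and on end-to-end paths. Zhao and Zeng (2019) solve such problems without encoding response time analysis in an integer linear program (ILP). Their ILP proposes a virtual deadline for each task, together with a bound on the objective. If no priority order meets the proposal, it is enlarged to a Maximal Unschedulable Deadline Assignment (MUDA), and everything below that MUDA is excluded. On industrial case studies this is orders of magnitude faster than a direct ILP.

The cost of the method depends on how many MUDAs it has to learn. Zhao and Zeng describe the total number of MUDAs as exponential. They also observe that the method works best when few variables matter, and that a single variable for the objective works much better than a sum of virtual deadlines. To our knowledge, no analysis of these counts has been published.

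One might expect the $n!$ priority orders to bound the number of MUDAs, up to lower-order terms. We show that this is true in the cases where Zhao and Zeng prove their greedy algorithm optimal. It fails in both of the neighboring cases for which they give counterexamples to a greedy rule, namely unequal weights and the exact non-preemptive analysis. Table 1 summarizes the results.

**Table 1** Worst-case counts for at most $n$ tasks, of which at most $k$ occur in the design constraints. Only MUDAs that tighten the deadlines of those $k$ tasks alone are counted, since the framework learns no others. The lower bounds are for $2\le k\le n$ and large $n$.

| Weights and analysis | Number of MUDAs, at most | Required by some design problem |
|---|---|---|
| Equal; preemptive or sufficient non-preemptive | $\frac{n!}{(n-k)!}+2^k-1$ | $n^{\Omega(k)}$ (preemptive) |
| In $\{1,2\}$; preemptive | $2^{nk}$ | $2^{\Omega(nk)}$ |
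| Equal; exact non-preemptive | $2^{nk}$ | $2^{\Omega(nk)}$ |

Our contributions are as follows.

- For the first row, we give a closed form for the MUDAs. With unit weights, preemptive scheduling and distinct execution times, the MUDAs that bound the objective are in bijection with the feasible priority orders. The upper bound confirms the observation of Zhao and Zeng in this setting: for fixed $k$, polynomially many iterations suffice.
- For the other two rows, we prove lower bounds that match the upper bound up to a constant in the exponent. They hold however the MUDAs are chosen. A single two-task path can already require $2^{\Omega(n)}$ of them.
- We show that in these two rows, finding an optimal priority order is NP-hard even without design constraints.
- We modify the framework so that it needs at most $2^n$ iterations in every case, while keeping the upper bounds of Table 1.

Section 2 defines the model. Section 3 gives general bounds, and Sect. 4 treats the first row of the table. Section 5 derives the other lower bounds from a realization theorem, which Sect. 6 proves. Section 7 presents the modified framework. Section 8 discusses related work, and Sect. 9 concludes.

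## 2 System model and notations

A system $\Gamma$ has $n\ge2$ sporadic tasks on one processor. Task $\tau_i$, often written $i$, has a worst-case execution time (WCET) $C_i$, a period $T_i$ and a deadline $D_i\le T_i$. These are positive integers. It also has an integer weight $\beta_i\ge0$. We write $C(S)=\sum_{i\in S}C_i$, and $hp(i)$ for the set of tasks with higher priority than $i$.

We use the three analyses stated by Zhao and Zeng (2019). Let $w_i(b)$ be the least positive solution of

$$w=b+\sum_{j\in hp(i)}\lceil w/T_j\rceil C_j . \tag{1}$$

Let $B_i$ be the largest WCET of a task with lower priority than $i$, or 0 if there is none. The WCRT $R_i$ is defined as follows.

- *Preemptive:* $R_i=w_i(C_i)$.
- *Sufficient non-preemptive:* $R_i=w_i(\max\{B_i,C_i\})+C_i$.
- *Exact non-preemptive:* $R_i$ is the maximum of $w_i(B_i+\nu C_i)-\nu T_i+C_i$ over integers $0\le\nu<\lceil L_i/T_i\rceil$. Here the busy period $L_i$ is the least positive solution of $L=B_i+\sum_{j\in hp(i)\cup\{i\}}\lceil L/T_j\rceil C_j$.

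If a required solution does not exist, $R_i=\infty$. In each analysis $R_i$ depends only on $S_i=hp(i)\cup\{i\}$, and we write $R_i=\rho_i(S_i)$. The function $\rho_i$ is nondecreasing under inclusion (Davis et al. 2016).

A priority order *meets* a vector $d$ if $R\le d$ componentwise, and is *feasible* if it meets $D$. We assume that a feasible order exists. The *cost* of an order is $\sum_i\beta_iR_i$. Let $f(d)$ be the least cost of an order that meets $d$, or $\infty$ if there is none. Put $D_\Omega=\sum_i\beta_iD_i$.

**Definition 1** (Zhao and Zeng 2019) A *deadline assignment* is an integer vector $(d,d_\Omega)\le(D,D_\Omega)$. It is *schedulable* if $f(d)\le d_\Omega$. A *MUDA* is an unschedulable assignment that is maximal in the componentwise order.

A MUDA is *plain* if $f(d)=\infty$, in which case $d_\Omega=D_\Omega$. Otherwise it is *proper*, and $d_\Omega=f(d)-1$. Its *support* is $\{i:d_i<D_i\}$. For $K\subseteq\Gamma$, let $M(K)$ be the number of MUDAs whose support lies in $K$.

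A *design problem* asks for a feasible order of least cost with $R\in\mathcal G$. Here $\mathcal G$ is a downward closed set, and membership in it depends only on the coordinates in a set $K$ of $k$ *constrained* tasks. An end-to-end *path* is a constraint that bounds the sum of some WCRTs. The optimal cost is denoted OPT.

The MUDA-guided framework repeatedly solves the following *master problem* over the integers.

$$\begin{aligned}\min\ &d_\Omega\\ \text{s.t. }&C\le d\le D,\quad d\in\mathcal G,\quad \textstyle\sum_i\beta_iC_i\le d_\Omega\le D_\Omega,\\ &(d,d_\Omega)\not\le U\ \text{ for every learned assignment }U.\end{aligned}\tag{2}$$

Its relaxation step then raises $d_i$ to $D_i$ for all $i\notin K$. If the result is schedulable, the order that shows this is optimal. Otherwise the framework learns one or more MUDAs above the result. These are new and have support in $K$, so there are at most $M(K)+1$ iterations.

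We assume throughout that the schedulability test is exact. For unequal weights, Zhao and Zeng use a heuristic test instead. Such a test may exclude schedulable assignments, and then the run does not prove optimality.

We call the setting *regular* if all nonzero weights are equal and the analysis is preemptive or sufficient non-preemptive. Fix an *evaluation order* that lists the tasks of weight zero first, followed by the others in order of nonincreasing WCET. Given $d\le D$, the *greedy algorithm* fills the priority levels from the lowest up. At each level it takes the first unassigned task $i$ in the evaluation order whose WCRT at that level is at most $d_i$.

**Theorem 1** (Zhao and Zeng 2019, Theorems 1, 3 and 7) *In the regular setting, if $f(d)<\infty$, the greedy algorithm returns an order that meets $d$ and has cost $f(d)$.*

## 3 Bounds for all weights

We first state the tool used for our lower bounds on design problems.

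**Definition 2** A *certificate* is a set of unschedulable assignments such that, once they are learned, (2) has no solution with $d_\Omega<\mathrm{OPT}$.

The MUDAs learned in any complete run form a certificate. A lower bound on certificates is therefore a lower bound on $M(K)$ and on the number of MUDAs learned, whatever the ILP solver and the choice of MUDAs. Write $d\vee d'$ for the componentwise maximum.

**Lemma 2** *Let $V$ be an integer with $\sum_i\beta_iC_i\le V<\mathrm{OPT}<\infty$. Let $\mathcal F\subseteq\mathcal G$ be a set of integer vectors between $C$ and $D$ such that $f(d\vee d')\le V$ for all distinct $d,d'\in\mathcal F$. Then every certificate has at least $|\mathcal F|$ members.*

*Proof* For each $d\in\mathcal F$, some member must lie above $(d,V)$. A member above both $(d,V)$ and $(d',V)$ would lie above the schedulable assignment $(d\vee d',V)$, and so would be schedulable. □

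A nonempty set $S$ *blocks* $d$ if $d_i<\rho_i(S)$ for all $i\in S$. If $S$ blocks $d$, then in any order the lowest member of $S$ misses its virtual deadline. If no set blocks $d$, the levels can be filled from the lowest up (Audsley 2001). Hence $f(d)=\infty$ exactly when some set blocks $d$. The largest vector blocked by $S$ is $d^S$, where $d^S_i=\min\{D_i,\rho_i(S)-1\}$ for $i\in S$ and $d^S_i=D_i$ otherwise.

**Theorem 3** *For all weights and all three analyses, at most $2^k-1$ plain MUDAs have support in $K$, and $M(K)\le2^{nk}$.*

*Proof* By maximality, every plain MUDA has the form $(d^S,D_\Omega)$. Its support is a subset of $S$, and is nonempty because a feasible order exists.

Suppose that two plain MUDAs, given by $d^S$ and $d^{S'}$, have the same support $J$. For $i\in J$, both coordinates are less than $\rho_i(S\cup S')$. For $i\in(S\cup S')\setminus J$, we have $D_i<\rho_i(S\cup S')$. Thus $S\cup S'$ blocks $d^S\vee d^{S'}$, and maximality gives $d^S=d^{S'}$. A plain MUDA is therefore determined by its support.

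Now take any MUDA and any $i$ with $d_i<D_i$. Raising $d_i$ by one makes the assignment schedulable, so $d_i+1=\rho_i(S)$ for some $S\ni i$. Each coordinate in $K$ thus has at most $2^{n-1}+1\le2^n$ possible values, and $d$ determines $d_\Omega$. □

## 4 MUDAs for the average WCRT

In the regular setting, each proper MUDA can be read off a priority order. For an order $\pi$, define

$$\bar d_i(\pi)=\min\Big\{D_i,\ \min_j\rho_i(S_j)-1\Big\}, \tag{3}$$

where $j$ ranges over the tasks that are below $i$ in $\pi$ and come after $i$ in the evaluation order. An empty minimum is $\infty$.

The greedy algorithm returns $\pi$ exactly when, at each level, it accepts the task chosen by $\pi$ and rejects all unassigned tasks that come earlier in the evaluation order. In other words,

$$\text{the greedy algorithm returns }\pi\text{ on }d\iff R(\pi)\le d\le\bar d(\pi). \tag{4}$$

**Theorem 4** *In the regular setting, every proper MUDA has the form $(\bar d(\pi),\mathrm{cost}(\pi)-1)$ for a feasible order $\pi$. Moreover,*

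$$M(K)\le\frac{n!}{(n-k)!}+2^k-1 .$$

*Proof* Let $(d,d_\Omega)$ be a proper MUDA, and let $\pi$ be the greedy order for $d$. By (4) and Theorem 1, $f(\bar d(\pi))=\mathrm{cost}(\pi)=f(d)$. So $(\bar d(\pi),\mathrm{cost}(\pi)-1)$ is unschedulable and lies above $(d,d_\Omega)$. By maximality the two are equal.

Suppose that the support lies in $K$. A level that is not taken by a task of $K$ goes to the first unassigned task outside $K$ that meets its original deadline there. By induction from the lowest level, the levels of the tasks in $K$ determine $\pi$. There are $n!/(n-k)!$ choices for these levels. Theorem 3 accounts for the plain MUDAs. □

**Theorem 5** *Assume preemptive scheduling, unit weights and distinct WCETs. Then $\pi\mapsto(\bar d(\pi),\mathrm{cost}(\pi)-1)$ is a bijection from the feasible orders to the proper MUDAs. The bound of Theorem 4 is attained by such systems for all $n$ and $k$.*

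*Proof* Let $L(S)$ be the least positive $t$ with $\sum_{j\in S}\lceil t/T_j\rceil C_j\le t$. For $i\in S$ we have $\rho_i(S)\le L(S)$, with equality if $\rho_i(S)\le T_i$.

Let $\pi$ be feasible. Adding a higher priority task strictly increases a preemptive WCRT, so $R(\pi)\le\bar d(\pi)$. By (4), the greedy algorithm returns $\pi$ on $\bar d(\pi)$. Hence the map is injective and its values are unschedulable. Raising the last coordinate makes a value schedulable. It remains to show that raising any $\bar d_i(\pi)<D_i$ by one reduces $f$.

For such an $i$, there is a task $j$ below $i$ with $C_j<C_i$ and $\bar d_i(\pi)+1=\rho_i(S_j)\le D_i$. Thus $\rho_i(S_j)=L(S_j)=R_j\le\min\{T_i,T_j\}$. Swap $i$ and $j$. The new WCRT of $i$ is the old $R_j$, which meets the raised deadline.

Consider any level from the old level of $i$ to the one just above the old level of $j$. Its set $S$ becomes $S'=(S\setminus\{i\})\cup\{j\}$. At $t=L(S)\le\min\{T_i,T_j\}$, the demand of $S'$ is $t-C_i+C_j<t$, so $L(S')<L(S)$. The WCRT at each of these levels therefore decreases strictly. In particular, $j$ and the tasks in between still meet their deadlines. All other WCRTs are unchanged, so the cost decreases. Together with Theorem 4, this proves the bijection.

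For tightness, take $C_i=i$ and $T_i=D_i=n(n+1)/2$, so that $\rho_i(S)=C(S)$. Let $K$ consist of the $k$ longest tasks. There are $n!/(n-k)!$ orders in which the other tasks appear shortest first, and each gives a proper MUDA with support in $K$. Each nonempty $S\subseteq K$ gives a plain MUDA, since $d^S\le d^{S'}$ implies $S'\subseteq S$ and $C(S')\ge C(S)$, and hence $S'=S$. □

Under the assumptions of Theorem 5, one greedy run and (3) extend any unschedulable assignment with $f(d)<\infty$ to a MUDA. No binary search is needed.

*Example 1* The running example of Zhao and Zeng has WCETs $(2,3,10,3)$, with periods and deadlines $(10,20,40,100)$. Use the evaluation order $\tau_3,\tau_4,\tau_2,\tau_1$. The priority order $\tau_2>\tau_1>\tau_3>\tau_4$ has cost 45. Since $\rho_2(\{1,2\})=5$ and $\rho_3(\Gamma)=20$, Eq. (3) gives $(10,4,19,100;44)$. This is the last MUDA in their worked example.

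The exponent $k$ in Theorem 4 is needed, up to a constant factor, even for a single path.

**Theorem 6** *For $1\le k\le n/2$, there is a preemptive design problem with $n$ tasks, unit weights and one path of $k$ tasks, for which every certificate has at least $\frac{(n-k)!}{2kn\,(n-2k)!}$ members.*

*Proof* Give the tasks in $K$ WCET 2 and the others WCET 1. Set all periods and deadlines to $n+k$, so that $R_i=C(S_i)$. The sum $\sum_iC_iR_i$ has the same value $Y$ for every order. The cost is therefore $Y-\sum_{i\in K}R_i$.

Consider the orders in which each task of $K$ has a unit task directly below it. They give $(n-k)!/(n-2k)!$ distinct vectors $(R_i)_{i\in K}$, whose sums take at most $2kn$ values. Let $\theta$ be the most frequent sum, and impose $\sum_{i\in K}R_i\le\theta$. Then $\mathrm{OPT}=Y-\theta>C(\Gamma)$.

Let $\mathcal F$ consist of the vectors with sum $\theta$, extended by $D_i$ outside $K$. For distinct $d,d'\in\mathcal F$, some $i\in K$ has $d'_i\ge d_i+1$. In the order that gives $d$, swap $i$ with the unit task below it. The result meets $d\vee d'$ and costs $\mathrm{OPT}-1$. Apply Lemma 2 with $V=\mathrm{OPT}-1$. □

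## 5 More MUDAs than priority orders

We now leave the regular setting. To treat both remaining rows of Table 1 together, we introduce a small combinatorial problem.

**Definition 3** A *ladder* is a sequence of stages $1,\dots,N$, each of which is a *switch* or a *slot*.

- A switch $j$ has a *gain* $\gamma_j\ge0$ and a *price* $p_j>0$.
- A slot has a nonempty set of *markers*. Marker $\mu$ has a gain $\gamma_\mu\ge0$ and a *requirement* $r_\mu\ge0$.

All these numbers are integers. A *climb* turns each switch on or off, and chooses one marker in each slot. Its price is the total price of the switches turned on. Its *height* $h_j$ is the total gain of the switches turned on and the markers chosen before stage $j$. The *surplus* of the marker $\mu$ chosen at stage $j$ is $h_j-r_\mu$. The climb is *valid* if no surplus is negative.

Let $\gamma_{\rm tot}$ and $p_{\rm tot}$ be the sums of all gains and of all prices in the ladder. The *laxity* of task $i$ is $D_i-R_i$.

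**Definition 4** A task system *realizes* a ladder if every marker is one of its tasks, and there are integers $V_0$ and $\Xi>0$ with the following properties.

- **(R1)** Every valid climb of price $p$ gives a feasible order of cost less than $V_0+\Xi(p+1)$. In this order the laxity of each chosen marker equals its surplus, and every other marker has laxity at least $\gamma_{\rm tot}$.
- **(R2)** From every feasible order of cost less than $V_0+\Xi(p_{\rm tot}+1)$, one can compute in polynomial time a valid climb whose price $p$ satisfies $V_0+\Xi p\le\mathrm{cost}$. The laxity of each chosen marker equals its surplus.

**Theorem 7** *Every ladder with $n_1$ switches, $n_2$ slots and $n_3$ markers is realized by a system of each of the following kinds:*

*(a) preemptive, with weights in $\{1,2\}$;*

*(b) non-preemptive under the exact analysis, with unit weights.*

*The system has at most $5n_1+2n_2+n_3+4$ tasks and can be constructed in polynomial time.*

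We prove this in Sect. 6. Here we apply it to a ladder in which $q$ pairs of markers share two binary counters. Let $q\ge1$, $m\ge2$, $Q=2^m$ and $\Lambda=2Q$. The stages are as follows, in order.

1. There are $q-1$ switches of gain $\Lambda$ and price $Q$. Let $u$ be the number turned on.
2. For $0\le j<m$, there is a switch of gain $2^j$ and price $2^{j+1}$. Let $y$ be the gain collected here.
3. There is a slot with markers $b_0,\dots,b_{q-1}$. Marker $b_i$ has requirement $i\Lambda$ and gain $i\Lambda$.
4. For $0\le j<m$, there is a switch of gain $2^j$ and price $2^j$. Let $z$ be the gain collected here.
5. There is a slot with markers $a_0,\dots,a_{q-1}$. Marker $a_i$ has requirement $2i\Lambda$ and gain $i\Lambda$.
6. There are $q-1$ switches of gain $3\Lambda$ and price $Q$. Let $v$ be the number turned on.
7. There is a slot with one marker, of requirement $3(q-1)\Lambda$ and gain 0.

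**Lemma 8** *(a) Every valid climb of price less than $qQ$ chooses $b_i$ and $a_i$ for the same $i$, and their surpluses sum to less than $Q$.*

*(b) For every $i$ and all integers $0\le y,z<Q$, there is a valid climb of price $(q-1)Q+2y+z$ that chooses $b_i$ and $a_i$, with surpluses $y$ and $y+z$ respectively.*

*Proof* The price of a climb is $(u+v)Q+2y+z$. Since $y+z<\Lambda$, a climb that chooses $b_i$ and $a_{i'}$ is valid exactly when

$$i\le u,\qquad 2i'\le u+i,\qquad u+i+i'+3v\ge3(q-1).$$

The first two conditions give $i,i'\le u$. The third then gives $u+v\ge q-1$, with equality only if $i=i'=u$. In that case the two surpluses are $y$ and $y+z$.

A price below $qQ$ forces $u+v=q-1$ and $2y+z<Q$, which proves (a). For (b), take $u=i$ and $v=q-1-i$. □

**Theorem 9** *For all $q\ge1$ and $m\ge2$, and for each kind of system in Theorem 7, there is a feasible design problem with at most $12(q+m)$ tasks and $q$ disjoint two-task paths, for which every certificate has at least $2^{q(m-1)}$ members.*

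*Proof* Realize the ladder above, using at most $12q+10m+1$ tasks. Impose the paths

$$R_{a_i}+R_{b_i}\le D_{a_i}+D_{b_i}-Q\qquad(0\le i<q), \tag{5}$$

and put $V=V_0+\Xi qQ-1$. For $\xi\in\{1,\dots,Q/2\}^q$, let $d(\xi)$ agree with $D$ except that

$$d_{b_i}(\xi)=D_{b_i}-\xi_i,\qquad d_{a_i}(\xi)=D_{a_i}-(Q-\xi_i).$$

Each $d(\xi)$ satisfies (5). We verify the other hypotheses of Lemma 2.

Apply Lemma 8(b) with $i=0$, $y=\xi_0$ and $z=Q-2\xi_0$. Since $\gamma_{\rm tot}\ge Q$, property (R1) gives an order that meets $d(\xi)$. Hence $C\le d(\xi)$ and $\mathrm{OPT}<\infty$. This climb has price $qQ$, so $qQ\le p_{\rm tot}$.

By (R2), a feasible order of cost at most $V$ gives a valid climb of price less than $qQ$. By Lemma 8(a), that order violates (5). Hence $V<\mathrm{OPT}$.

Now let $\xi\ne\xi'$, say with $\xi_i<\xi'_i$. The vector $d(\xi)\vee d(\xi')$ demands laxity $\xi_i$ of $b_i$ and laxity $Q-\xi'_i$ of $a_i$. It demands at most $Q$ of the markers in the other pairs. Apply Lemma 8(b) with this $i$, with $y=\xi_i$, and with $z=Q-2\xi_i-1\ge1$. The surpluses are $\xi_i$ and $Q-\xi_i-1\ge Q-\xi'_i$, and the price is $qQ-1$. By (R1), $f(d(\xi)\vee d(\xi'))\le V$. In particular, $V\ge\sum_i\beta_iC_i$.

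Lemma 2 now gives the bound $(Q/2)^q$. □

For $n\ge48$ and $2\le k\le n$, take $m=\lfloor n/24\rfloor$ and $q=\min\{\lfloor k/2\rfloor,m\}$. This gives the bound $2^{\Omega(nk)}$ in Table 1. For $k=n$ it is $2^{\Omega(n^2)}$, which exceeds $n!$ for large $n$.

**Corollary 10** *For each kind of system in Theorem 7, finding a feasible order of least cost is NP-hard, even without design constraints.*

*Proof* We reduce from minimum knapsack, which asks for a cheapest set of items whose total size is at least $r$. Make a switch for each item, with its size as the gain and its cost as the price. Append a slot with one marker of requirement $r$. Valid climbs are exactly the knapsack solutions.

If the least price is $p^*$, an optimal order costs less than $V_0+\Xi(p^*+1)$ by (R1). By (R2), it gives a valid climb of price at most $p^*$. □

The WCRTs of feasible orders in these instances have a closed form, given in Lemma 11 below. The hardness is thus separate from the hardness of computing a WCRT (Eisenbrand and Rothvoß 2008).

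## 6 Realizing a ladder

The realizing systems have *ordinary* tasks, whose order encodes a climb, and *auxiliary* tasks, which determine the cost of that order. We always build orders from the lowest priority upward.

### 6.1 Positions, thresholds and penalties

Suppose there are $n_o\ge2$ ordinary tasks, each of weight at most 2. Let their total WCET be $P$ and their largest WCET be $C_{\max}$. Let $A_i$ be the set of ordinary tasks below the ordinary task $i$. Put $\varphi(A)=C(A)-\max_{j\in A}C_j$, with $\varphi(\emptyset)=0$. The *position* of $i$ is

$$x_i=\begin{cases}C(A_i)&\text{in the preemptive case,}\\ \varphi(A_i)+C_i&\text{in the non-preemptive case.}\end{cases}$$

Each ordinary task is given an *earliest position* $e_i\in[0,P]$. We are also given distinct positive integer *thresholds* $t$, with integer *penalties* $H_t>0$. The thresholds are at most $P$ in the preemptive case, and at most $P-C_{\max}$ in the non-preemptive case. The *load* $W(t)$ is the total weight of the ordinary tasks with $x_i<t$.

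**Lemma 11** *One can add one auxiliary task per threshold and one further auxiliary task, all of weight 1, and choose all periods and deadlines, so that the following hold.*

*(i) An order is feasible exactly when the auxiliary tasks are above all ordinary tasks and $x_i\ge e_i$ for every ordinary $i$.*

*(ii) In a feasible order, the ordinary task $i$ has laxity $x_i-e_i+\sum_{e_i<t\le x_i}H_t$.*

*(iii) A feasible order has cost $V'+\sum_tH_tW(t)+\sum_{i\text{ ordinary}}\beta_i(P-x_i)$, where $V'$ depends only on the order among the auxiliary tasks.*

*Proof* Put $H=P+\sum_tH_t$ and

$$g(x)=H+P-x+\sum_{t>x}H_t .$$

The auxiliary task for threshold $t$ has WCET $H_t$ and period $T_t=g(t)$. The further auxiliary task has WCET $P$. That task and all ordinary tasks have period $3H$. In the preemptive case, the auxiliary tasks have deadline $H$, and the ordinary task $i$ has deadline $g(e_i)$. In the non-preemptive case these deadlines are $H+C_{\max}$ and $g(e_i)+C_i$. No deadline exceeds the corresponding period.

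Suppose some ordinary task is above the lowest auxiliary task. In the preemptive case, that auxiliary task has WCRT greater than $H$. In the non-preemptive case its WCRT exceeds $H+C_{\max}$. This is because it is delayed by every ordinary task above it and by the longest one below it, and there are at least two ordinary tasks.

Conversely, suppose the auxiliary tasks are on top. Their busy periods end by their common deadline, before any second release. They are therefore schedulable, and their WCRTs do not depend on the order of the ordinary tasks.

Now consider an ordinary task $i$ with $x=x_i$. For $w\le3H$, Eq. (1) for its preemptive WCRT, or for the waiting time of its first non-preemptive job, reads

$$w=(P-x)+P+\sum_t\lceil w/T_t\rceil H_t . \tag{6}$$

Every positive solution is at least $H+P-x$. Go through the thresholds $t>x$ in decreasing order. Once second jobs have been counted for all thresholds larger than $t$, we have $w\ge H+P-x+\sum_{t'>t}H_{t'}>T_t$. So a second job is counted for $t$ as well, and finally $w\ge g(x)$.

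The function $g$ is strictly decreasing, so $g(x)>T_t$ exactly when $t>x$. Also $g(x)\le2H\le2T_t$. Hence $g(x)$ is the least positive solution of (6).

In the non-preemptive case, the busy period of $i$ satisfies an equation of the same form, with at most $P$ units of ordinary work. It is therefore at most $2H$, and only the first job of $i$ matters. Thus $R_i=g(x_i)$ in the preemptive case, and $R_i=g(x_i)+C_i$ in the non-preemptive case. All three claims follow. □

We will give each stage $j$ a threshold $c_j$, its *checkpoint*, and each switch $j$ a further threshold $t_j$. Every threshold $t$ will have a *nominal load* $W_0(t)\le2n_o$.

An order of the ordinary tasks is *admissible* if $x_i\ge e_i$ for all $i$. A chosen marker $\mu$ is *exact* if $x_\mu-e_\mu$ equals its surplus and no threshold lies in $(e_\mu,x_\mu]$. Write $o_j=1$ if switch $j$ is on, and $o_j=0$ otherwise. We need two properties.

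- **(A)** Every valid climb gives an admissible order in which all checkpoints have nominal load and $W(t_j)=W_0(t_j)+o_j$ for each switch. The chosen markers are exact, and the others satisfy $x_\mu-e_\mu\ge\gamma_{\rm tot}$.
- **(B)** In an admissible order, the first checkpoint whose load is not nominal, if there is one, has load above nominal. If there is none, one can read off a valid climb with $W(t_j)\ge W_0(t_j)+o_j$ for each switch, and with the chosen markers exact.

**Lemma 12** *If (A) and (B) hold, there are penalties of polynomial encoding length for which the system of Lemma 11 realizes the ladder.*

*Proof* Put $\Xi=2n_oP+1$, so that the last sum in Lemma 11(iii) lies in $[0,\Xi)$. Set $H_{t_j}=\Xi p_j$. For $j=N,\dots,1$, set

$$H_{c_j}=\Xi(p_{\rm tot}+1)+2n_o\Big(\Xi p_{\rm tot}+\sum_{j'>j}H_{c_{j'}}\Big).$$

Let $V_0=\min V'+\sum_tH_tW_0(t)$. Property (A), with the best order of the auxiliary tasks, gives (R1).

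Suppose $c_j$ is the first checkpoint whose load is not nominal. It adds at least $H_{c_j}$ to $V_0$. Each later checkpoint and each switch threshold saves at most $2n_o$ times its penalty. So the cost is at least $V_0+\Xi(p_{\rm tot}+1)$. Every cheaper feasible order therefore has nominal load at all checkpoints, and (B) gives (R2). □

For the rest of this section, let $E$ be an integer larger than $\gamma_{\rm tot}$ and larger than every requirement. All heights are then less than $E$.

### 6.2 Preemptive scheduling with weights 1 and 2

Put $\ell_j=2Ej$, $s_1=0$ and $s_{j+1}=s_j+\ell_j$. The ordinary tasks are as follows.

| Stage $j$ | Task | WCET | Weight | Earliest position |
|---|---|---|---|---|
| switch | two *light* tasks | $\ell_j/2$ | 1 | $s_j$ |
| switch | one *heavy* task | $\ell_j+\gamma_j$ | 2 | $s_j$ |
| slot | each marker $\mu$ | $\ell_j+\gamma_\mu$ | 2 | $s_j+r_\mu$ |

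Set $c_j=s_{j+1}$ with nominal load $2j$, and $t_j=s_j+E$ with nominal load $2j-1$. All thresholds and earliest positions are at most $s_{N+1}\le P$.

An *option* of a stage is its pair of light tasks (switch off), its heavy task (switch on), or one of its markers.

**Lemma 13** *This construction satisfies (A) and (B).*

*Proof* For (A), place the options of the climb stage by stage, and then all unused tasks. The option of stage $j$ starts at position $s_j+h_j<s_j+E$. A second light task has position in $[s_j+E,s_{j+1})$. All subsequent tasks have positions at least $s_{j+1}$. This gives the stated loads.

A chosen marker has $x_\mu-e_\mu=h_j-r_\mu$, and no threshold lies strictly between $s_j$ and $s_j+E$. So it is exact. Unused tasks have positions at least $s_{N+1}$, which exceeds each earliest position by more than $E$.

For (B), suppose inductively that the tasks with positions below $s_j$ are the options of a valid climb through the first $j-1$ stages. Their total WCET is $s_j+h_j$. Let $X$ be the set of tasks with positions in $[s_j,s_{j+1})$. Since $P\ge s_{j+1}$,

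$$C(X)\ge\ell_j-h_j>\ell_j-E .$$

By admissibility, $X$ contains only tasks of stages up to $j$. If its weight is at most 2, it is a single task or two light tasks. Each of the following has total WCET at most $\ell_j-E$:

- a single task of an earlier stage;
- a single light task of stage $j$;
- two light tasks, at least one of which is from an earlier stage.

So either $X$ has weight at least 3 and $W(c_j)>2j$, or $X$ is an option of stage $j$ and $W(c_j)=2j$. In the latter case a marker has position $s_j+h_j$, so admissibility makes its surplus nonnegative. The induction continues. The loads at the thresholds $t_j$, and the exactness of the markers, are as computed for (A). □

### 6.3 Exact non-preemptive analysis with unit weights

With equal weights, the choice at a switch has to come from blocking. For nonempty $A$ and $i\notin A$,

$$\varphi(A\cup\{i\})=\varphi(A)+\min\Big\{C_i,\max_{j\in A}C_j\Big\}.$$

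A task longer than all those below it therefore has a high position, but does not advance $\varphi$ by its full WCET. Placing such a task second in a stage lets it pass a threshold. Placing it first makes a slightly longer companion available.

Put $\ell_j=4Ej$ and $Z_j=\ell_j+8E$, so that $Z_{j-1}=\ell_j+4E$. Let $s_1=Z_0$ and

$$s_{j+1}=s_j+Z_{j-1}+\ell_j=s_j+2\ell_j+4E .$$

We specify a *release level* for each task, and define $e_i$ as its release level plus $C_i$. Admissibility then means that $\varphi(A_i)$ is at least the release level of $i$.

| Stage $j$ | Task | WCET | Release level |
|---|---|---|---|
| $j=0$ | two *anchors* | $Z_0$ | $0$ |
| $1\le j\le N+1$ | one anchor | $Z_j$ | $s_j$ |
| switch | one *basic* task | $\ell_j$ | $s_j$ |
| switch | one *boosted* task | $\ell_j+\gamma_j$ | $s_j+Z_{j-1}$ |
| slot | each marker $\mu$ | $\ell_j+\gamma_\mu$ | $s_j+Z_{j-1}+r_\mu$ |

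Tasks other than anchors are called *small*. Set $c_j=s_{j+1}+\ell_{j+1}$ with nominal load $2j+2$, and $t_j=s_{j+1}+4E$ with nominal load $2j+1$. Summing WCETs gives $P-C_{\max}\ge s_{N+1}+Z_N\ge c_N$. So the thresholds and earliest positions lie in the required ranges.

**Lemma 14** *This construction satisfies (A) and (B).*

*Proof* We begin with (B). The first two tasks are placed at $\varphi=0$, so they are the two initial anchors. Both have position $s_1$.

Suppose inductively that the first $2j$ tasks are the initial anchors, followed by the anchor and one small task of each stage $1,\dots,j-1$. Suppose also that their positions are below $s_j+\ell_j$. The small tasks define a partial climb, in which a switch is on if its boosted task was used. At this point $\varphi=s_j+h_j$, and the largest WCET placed is $Z_{j-1}$. Unused tasks of earlier stages are small and have WCET less than $\ell_j-3E$; we call them *leftovers*.

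The next task is the anchor of stage $j$, its basic task, or a leftover. Its position is less than $s_j+E+Z_j\le s_{j+1}+E$. After it $\varphi<s_{j+1}$, so the second task also belongs to a stage up to $j$. There are two cases.

- If the first task is the anchor, the second is small and has position less than $s_{j+1}+2E$.
- If the first task is small, then $\varphi<s_j+E+\ell_j<s_j+Z_{j-1}$. So the second is not a boosted task or marker of stage $j$. Its position is less than $s_j+E+\ell_j+Z_j=s_{j+1}+5E$.

Since $c_j\ge s_{j+1}+8E$, we get $W(c_j)\ge2j+2$.

Suppose these two tasks are not the anchor and a small task of stage $j$. A third task follows them, because the anchor of stage $N+1$ is still unplaced. Again there are two cases.

- If the two tasks are the anchor and a leftover, then $\varphi<s_{j+1}-2E$ after them. The third task is small and belongs to a stage up to $j$. Its position is less than $s_{j+1}+\ell_j-E$.
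- If both are small, at least one is a leftover, so $\varphi<s_{j+1}-6E$ after them. The third task has WCET at most $Z_j$. Its position is less than $s_{j+1}+\ell_j+2E$.

Both bounds are below $c_j=s_{j+1}+\ell_j+4E$, so $W(c_j)>2j+2$. Thus nominal load at $c_j$ forces the inductive hypothesis for $j+1$.

A boosted task or marker of gain $\gamma$ used at stage $j$ comes directly after the anchor. Its position is $s_{j+1}+h_j+\gamma<s_{j+1}+E$. For a marker, $e_\mu=s_{j+1}+r_\mu+\gamma$. So its surplus is $x_\mu-e_\mu\ge0$, and it is exact. At a switch, the first $2j+1$ tasks have positions below $t_j$, and so does the boosted task if it is used. This proves (B).

For (A), place the initial anchors and then go through the stages. At a switch that is off, place the basic task and then the anchor. At any other stage, place the anchor and then the boosted task or chosen marker. Finish with the anchor of stage $N+1$, followed by all unused tasks. This order is admissible because the climb is valid.

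The tasks of the stages after $j$ are placed at $\varphi\ge s_{j+1}$ and have WCET at least $\ell_{j+1}$. The unused tasks are placed at $\varphi\ge s_{N+1}+Z_N\ge c_N$. All these tasks have positions at least $c_j$, so every checkpoint has nominal load.

At a switch that is off, the anchor has position $s_j+h_j+\ell_j+Z_j=t_j+h_j\ge t_j$. Hence $W(t_j)=2j+1+o_j$. The chosen markers are exact, as shown above. Unused markers have $x_\mu-e_\mu\ge Z_N>\gamma_{\rm tot}$. □

*Proof of Theorem 7* Combine Lemma 12 with Lemmas 13 and 14. The larger of the two constructions has $3n_1+n_2+n_3+3$ ordinary tasks and $2n_1+n_2+1$ auxiliary tasks. □

## 7 A framework with at most $2^n$ iterations

The lower bounds arise because the master problem learns how $d_\Omega$ depends on $d$ only through MUDAs. We can state this dependence directly by adding a second vector $\hat d$ of integer variables, with

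$$C\le\hat d\le d,\qquad\sum_i\beta_i\hat d_i\le d_\Omega,\qquad(\hat d,D_\Omega)\not\le U\ \text{ for every learned }U. \tag{7}$$

The modified framework repeats three steps.

*Step 1.* Solve (2) together with (7), and stop if there is no solution. Raise $d_i$ to $D_i$ for all $i\notin K$.

*Step 2.* If $(d,d_\Omega)$ is schedulable, return an order that shows this.

*Step 3.* Otherwise learn a MUDA above $(d,d_\Omega)$, and a plain MUDA above $(\hat d,D_\Omega)$.

**Theorem 15** *For all weights and all three analyses, the modified framework solves the design problem in at most $\min\{2^n,M(K)+1\}$ iterations.*

*Proof* Every feasible order with $R\in\mathcal G$ gives a solution of the master problem, with $\hat d=d=R$ and $d_\Omega$ equal to its cost. So the master problem is a relaxation, and the answers in Steps 1 and 2 are correct.

By (7), an order that meets $\hat d$ also meets $d$ and costs at most $d_\Omega$. Hence $f(\hat d)=\infty$ whenever Step 3 is reached, and the required plain MUDA exists.

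Each execution of Step 3 learns a new MUDA with support in $K$, and a new plain MUDA. There are $M(K)$ of the former, and by Theorem 3 there are at most $2^n-1$ of the latter. □

When the test in Step 2 is intractable, one may omit it, learn only the plain MUDA, and stop as soon as some order meets $\hat d$. This variant needs only Audsley's algorithm and keeps the bound $2^n$. It amounts to minimizing $\sum_i\beta_i\hat d_i$, the objective that Zhao and Zeng found slow in practice.

For this variant the bound $2^n$ is almost attained. Take $n$ preemptive tasks with unit WCETs and weights, and with periods and deadlines equal to $n$. For a set $S$ of size $s\ge2$, give its members the virtual deadlines $1,\dots,s-1,s-1$, and give the other tasks $s+1,\dots,n$. This vector has sum $\mathrm{OPT}-1$, and only $S$ blocks it. The variant must therefore learn $2^n-n-1$ MUDAs.

Thus, without design constraints, the sum of virtual deadlines can need exponentially many iterations where the single variable $d_\Omega$ needs at most two. On the instances of Theorem 9 with $q=m$ large, the comparison is reversed. The modified framework has the better of the two iteration bounds.

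## 8 Related work

MUDAs, the framework and the greedy algorithm are due to Zhao and Zeng (2019). They also show by example that the greedy rule fails under the exact non-preemptive analysis of Davis et al. (2007), and that its scaled version fails for unequal weights. They do not determine the complexity of these cases beyond the hardness of WCRT computation. Related abstractions are used by Zhao and Zeng (2018) and Zhao et al. (2018). The framework can be viewed as logic-based Benders decomposition (Hooker and Ottosson 2003).

For jobs that are released once, the greedy algorithm is the backward rule of Smith (1956). The weighted problem with deadlines is NP-hard for arbitrary weights (Lenstra et al. 1977), whereas Corollary 10 uses only the weights 1 and 2, or unit weights with blocking. Our auxiliary tasks act as periods of machine unavailability. The view of such periods as a common nonlinear cost function is standard; see Megow and Verschae (2018). For unit tasks, the schedulable deadline vectors are parking functions up to a reflection, and their description by subsets is classical (Postnikov and Shapiro 2004).

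Geometrically, MUDAs are the maximal empty orthants of the set of points $(R,\mathrm{cost})$. In multi-objective optimization these are known as local upper bounds (Klamroth et al. 2015). For arbitrary point sets, a product of planar staircases is the standard way to obtain many such orthants; see Kaplan et al. (2008). Theorem 9 uses that idea. What is new is the realization of linearly many staircases, each with exponentially many steps, by $O(n)$ tasks whose weights are at most 2. Lemma 2 is a fooling set argument, similar to the hiding sets of Kaibel and Weltge (2015).

## 9 Conclusion

In this paper, we determined the worst-case number of MUDAs for constrained-deadline systems on one processor. For equal weights and preemptive scheduling it is exactly $n!+2^n-1$. With weights 1 and 2, or with the exact non-preemptive analysis, it is $2^{\Theta(n^2)}$, and a proof of optimality can require $2^{\Omega(n^2)}$ MUDAs. Adding a second vector of virtual deadlines limits the framework to $2^n$ iterations.

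These are worst-case results, and they do not conflict with the speedups reported on industrial systems. The constant in the exponent of Theorem 9 is small, and the construction uses exponentially large timing parameters. Superpolynomial parameters are unavoidable for such a bound, since $M(K)\le(1+\max_iD_i)^k$. We have not evaluated the modified framework experimentally. It remains open how many MUDAs are needed to certify a solution within a factor $1+\varepsilon$, and whether the problems of Corollary 10 are strongly NP-hard.
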